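\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\dllitea}{\textit{DL-Lite}\ensuremath{_{\mathcal{A}}}}
\newcommand{\mula}{\ensuremath{\mu\mathcal{L}_A^{\mathrm{EQL}}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\adom}{\mathrm{adom}}
\newcommand{\db}{\mathrm{db}}
\newcommand{\fin}{\mathrm{fin}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\Live}{\mathit{Live}}
\newcommand{\Busy}{\mathsf{Busy}}
\newcommand{\At}{\mathsf{At}}
\newcommand{\true}{\mathsf{true}}
\newcommand{\false}{\mathsf{false}}
\newcommand{\add}{\mathbf{add}\ }
\newcommand{\del}{\mathbf{del}\ }
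\newcommand{\eff}{\rightsquigarrow}
\newcommand{\dia}{\langle-\rangle}
\newcommand{\gpick}[2]{\mathbf{pick}\ #1.#2}
\newcommand{\gif}[3]{\mathbf{if}\ #1\ \mathbf{then}\ #2\ \mathbf{else}\ #3}
\newcommand{\gwhile}[2]{\mathbf{while}\ #1\ \mathbf{do}\ #2}
\newcommand{\mv}[1]{\xrightarrow{\,#1\,}}

\title{Verification of Inconsistency-Aware Knowledge and Action Bases\\
by Guessing and Checking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Golog Knowledge and Action Bases (GKABs) run a Golog program over a \dllitea\
knowledge base, using domain independent queries and deterministic services.
Calvanese, Montali, and Santoso studied three ways in which a GKAB may repair
inconsistent updates. Their main theorem reduces verification of \mula\
properties, in all three cases, to verification over standard KABs, and
preserves run-boundedness. We give a short proof of this theorem. A single
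standard KAB with three kinds of rules records an update, guesses the next
ABox, and checks the guess with one first-order sentence. No repair algorithm,
termination argument, or special bisimulation is needed. The reduction takes
polynomial time and applies to every update filter that is given by a domain
independent first-order sentence. Decidability for run-bounded GKABs follows,
as in the original, from the known result for run-bounded standard KABs.
\end{abstract}

\section{Introduction}

A Knowledge and Action Base (KAB) \cite{BCMD13} describes a system whose data
form a Description Logic (DL) knowledge base and are changed by
condition-action rules. A standard KAB (S-KAB) refuses any update that
contradicts its TBox. Repairing such updates instead was proposed in
\cite{CKMSZ13}. Calvanese, Montali, and Santoso \cite{CMS15} combined three
repair semantics with Golog programs, and called the resulting systems
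inconsistency-aware Golog-KABs (I-GKABs). Their main theorem states that
verification of properties in the first-order (FO) $\mu$-calculus \mula\ over
I-GKABs reduces to verification over S-KABs. The reduction preserves
run-boundedness, and so verification of run-bounded I-GKABs is decidable
\cite[Theorems~4 and~5]{CMS15}.

Their proof has two stages. First, each repair semantics is implemented by its
own Golog program. Second, Golog is compiled into rules, with auxiliary steps
for the control constructs. These four translations are justified by three
notions of bisimulation and three translations of formulas, together with an
analysis of each repair program. Santoso's thesis \cite{San16} takes the same
route, and we know of no other proof.

Our starting point is that a repair is easier to recognize than to compute,
and that wrong guesses do no harm. We proceed as follows:
\textit{(i)}~we view the program as a finite graph, so that control flow needs
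no steps of its own (Section~\ref{sec:gkab});
\textit{(ii)}~we describe each repair semantics by a one-line FO condition
(Section~\ref{sec:filters});
\textit{(iii)}~we build one S-KAB that guesses the next ABox and tests this
condition, and we transfer properties by one induction on formulas
(Section~\ref{sec:reduction}).
This yields all five theorems in the body of \cite{CMS15} and uses none of its
lemmas. It also avoids a defect in the b-repair program of \cite{CMS15},
described in Section~\ref{sec:filters}. We rely on two earlier results,
Facts~\ref{fact:pairs} and~\ref{fact:skab}, on which the original proof relies
as well. The second is used only for decidability.

Several ingredients are borrowed. The graph of a program is the characteristic
graph of Cla{\ss}en and Lakemeyer \cite{CL08}, and its nodes are counted like
Antimirov's partial derivatives \cite{Ant96}. Viewing repairs as maximal
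independent sets is standard \cite{CM05}, and FO rewritability of the
intersection semantics is due to Lembo et al.\ \cite{LLRRS11}. Marker facts,
copies of the vocabulary, and our clause for translating $\dia$ already occur
in \cite{CMS15}. Requested updates are also stored in auxiliary predicates in
work on planning with ontologies \cite{BNR25}. What we add is the
guess-and-check construction, which replaces all four translations.

\section{Preliminaries}

We work in the setting of \cite{CMS15}, which this section and the next one
recall.

\subsection{\dllitea}

Let $\Delta$ be a countably infinite set of individuals, interpreted under the
unique name assumption. Let $V$ be the finite set of concept and role names in
which the system and its properties are written. A \emph{fact} is an atom
$N(\vec d)$, where $N$ is a name of either kind and $\vec d$ lists one or two
individuals. An \emph{ABox} $A$ is a finite set of facts, and $\adom(A)$ is
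the set of individuals in it. Basic roles $R$ are role names and their
inverses; basic concepts $B$ are concept names and expressions $\exists R$.
A \emph{TBox} $T$ is a finite set of assertions $B_1\sqsubseteq(\neg)B_2$,
$R_1\sqsubseteq(\neg)R_2$, and $(\mathsf{funct}\ R)$, where, as always in
\dllitea, functional roles are not specialized. An ABox $A$ is
\emph{consistent} if $\tup{T,A}$ has a model; $T$ is fixed throughout.

\begin{fact}[\cite{CDLLR07,CDLL09}; see also \cite{CKNZ10}]\label{fact:pairs}
An ABox is consistent iff all its subsets of one or two facts are consistent.
Consistency is decidable in time polynomial in the TBox and the ABox.
\end{fact}

\noindent\textbf{Queries.}
An \emph{ECQ} is built with $\neg$, $\land$, and $\exists$ from atoms $[q]$,
where $q$ is a union of conjunctive queries (UCQ), possibly with equalities.
We drop the brackets around single atoms. A closed $[q]$ \emph{holds} in $A$ if
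$\tup{T,A}$ entails $q$, and quantifiers outside brackets range over
$\adom(A)$. An \emph{answer} to an ECQ is a substitution of its free variables
by elements of $\adom(A)$ that makes it hold. As in \cite{CMS15}, ECQs are
assumed to be domain independent.

\subsection{Inconsistency Management}

A \emph{b-repair} of an ABox $U$ is a maximal consistent subset of $U$. The
\emph{c-repair} of $U$ is the intersection of its b-repairs \cite{LLRRS10}.
Given a consistent $A$, a set $F^+$ of facts to add, and a set $F^-$ of facts
to delete, a \emph{bold evolution} \cite{CKNZ10} is a set $F^+\cup A''$, where
$A''$ is a maximal subset of $A\setminus F^-$ for which this union is
consistent. It exists only if $F^+$ is consistent.

\subsection{Knowledge and Action Bases}

Fix a finite set $\Delta_0\subset\Delta$ containing all individuals mentioned
by the system or its properties, and a finite set $\mathcal F$ of service
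names. An \emph{action} $\alpha(\vec p)$ is a finite set of \emph{effects}
$Q'\eff\add E^+,\del E^-$. Here $Q'$ is an ECQ, and $E^+$ and $E^-$ are finite
sets of atoms whose terms are elements of $\Delta_0$, parameters from $\vec p$,
or free variables of $Q'$. Atoms in $E^+$ may also contain \emph{service
calls}, which apply a name in $\mathcal F$ to such terms. Services are
deterministic: a finite map $m$ stores the results of the ground calls made so
far.

Given an ECQ $Q(\vec p)$ and an action $\alpha(\vec p)$, an \emph{update of
$\tup{A,m}$ by $(Q,\alpha)$} is a triple $\tup{F^+,F^-,m'}$ obtained as
follows.
\begin{enumerate}
\item Choose values $\sigma$ for $\vec p$ such that $Q\sigma$ holds in $A$. By
  domain independence, they lie in $\adom(A)\cup\Delta_0$.
\item Let $D^+$ and $F^-$ be the unions of the sets $E^+\sigma\rho$ and
  $E^-\sigma\rho$, respectively, over all effects
  $Q'\eff\add E^+,\del E^-$ of $\alpha$ and all answers $\rho$ to $Q'\sigma$
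  in $A$.
\item Choose a map $\theta$ from the calls in $D^+$ to $\Delta$ that agrees
  with $m$. Put $F^+=D^+\theta$ and $m'=m\cup\theta$.
\end{enumerate}

An \emph{S-KAB} $\K=\tup{T,A_0,\Gamma,\Pi}$ has a consistent initial ABox
$A_0$, a finite set $\Gamma$ of actions, and a finite set $\Pi$ of rules
$Q(\vec p)\mapsto\alpha(\vec p)$. Its transition system $\Upsilon_\K$ consists
of the states reachable from $\tup{A_0,\emptyset}$, where
\[
  \tup{A,m}\Rightarrow\tup{(A\setminus F^-)\cup F^+,\,m'}
\]
if $\tup{F^+,F^-,m'}$ is an update of $\tup{A,m}$ by some rule and the new ABox
is consistent. Note that a fact that is both added and deleted is kept.

\subsection{Verification Formalism}

The formulas of \mula\ are
\[
  \Phi ::= Q \mid \neg\Phi \mid \Phi_1\land\Phi_2 \mid \exists x.\Phi
  \mid \dia\Phi \mid Z \mid \mu Z.\Phi,
\]
where $Q$ is an ECQ and, in $\mu Z.\Phi$, each occurrence of $Z$ lies under an
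even number of negations. The box and $\nu$ are defined by duality. Let
$\Upsilon$ be a transition system whose states carry ABoxes, let $v$ map
individual variables to $\Delta$, and let $W$ map predicate variables to sets
of states. The extension $(\Phi)^\Upsilon_{v,W}$ is a set of states. A state
is in the extension of $Q$ if $Qv$ holds in its ABox, and of $\dia\Phi$ if
some successor is in that of $\Phi$. The quantifier ranges over the active
domain of the current ABox, $Z$ denotes $W(Z)$, and $\mu Z.\Phi$ denotes the
least fixpoint of $S\mapsto(\Phi)^\Upsilon_{v,W[Z/S]}$. For closed $\Phi$, we
write $\Upsilon\models\Phi$ if its extension contains the initial state.

A \emph{run} is a finite or infinite path from the initial state. A system is
\emph{run-bounded} if there is a number $b$ such that the ABoxes of each run
together contain at most $b$ individuals.

\begin{fact}[{\cite{BCDDM13,BCMD13}; \cite[Theorem~3.3]{CKMSZ13}}]
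\label{fact:skab}
For a run-bounded S-KAB $\K$ and a closed \mula\ formula $\Phi$, it is
decidable whether $\Upsilon_\K\models\Phi$, by a reduction to finite-state
model checking of the propositional $\mu$-calculus.
\end{fact}

\noindent
In the cited papers, effects rebuild the ABox from scratch. Like
\cite{CMS15}, we apply the result to effects that add and delete. Once the
TBox has been rewritten into the queries, these are expressed by copying every
fact that is not deleted.

\section{Golog-KABs and Their Program Graphs}\label{sec:gkab}

A \emph{GKAB} $\G=\tup{T,A_0,\Gamma,\delta_0}$ has a program $\delta_0$ in
place of the rules. Programs are given by
\[
  \delta ::= \varepsilon \;\mid\; a \;\mid\; (\delta_1|\delta_2) \;\mid\;
  \delta_1;\delta_2 \;\mid\; \gif{\varphi}{\delta_1}{\delta_2} \;\mid\;
  \gwhile{\varphi}{\delta_1},
\]
where $\varphi$ is a closed ECQ and $a=\gpick{Q(\vec p)}{\alpha(\vec p)}$ is an
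\emph{invocation} of some $\alpha\in\Gamma$.

\medskip\noindent\textbf{Execution Semantics.}
The closed ECQ $\fin(\delta)$ says that $\delta$ may stop:
\begin{align*}
  \fin(\varepsilon)&=\true, \qquad \fin(a)=\false,\\
  \fin(\delta_1|\delta_2)&=\fin(\delta_1)\lor\fin(\delta_2),\\
  \fin(\delta_1;\delta_2)&=\fin(\delta_1)\land\fin(\delta_2),\\
  \fin(\gif{\varphi}{\delta_1}{\delta_2})
    &=(\varphi\land\fin(\delta_1))\lor(\neg\varphi\land\fin(\delta_2)),\\
  \fin(\gwhile{\varphi}{\delta_1})&=\neg\varphi\lor\fin(\delta_1).
\end{align*}
A \emph{move} $\delta\mv{g,a}\delta'$ says that, when $g$ holds, $\delta$ may
execute $a$ and continue as $\delta'$. The basic moves are
$a\mv{\true,a}\varepsilon$, and each move $\delta_1\mv{g,a}\delta'$ generates
the following ones, where $w=\gwhile{\varphi}{\delta_1}$:
\begin{align*}
  \delta_1|\delta_2&\mv{g,a}\delta', &
  \delta_2|\delta_1&\mv{g,a}\delta',\\
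  \delta_1;\delta_2&\mv{g,a}\delta';\delta_2, &
  \delta_2;\delta_1&\mv{\fin(\delta_2)\land g,\,a}\delta',\\
  \gif{\varphi}{\delta_1}{\delta_2}&\mv{\varphi\land g,\,a}\delta', &
  \gif{\varphi}{\delta_2}{\delta_1}&\mv{\neg\varphi\land g,\,a}\delta',\\
  w&\mv{\varphi\land g,\,a}\delta';w.
\end{align*}
These are the rules for final states and program execution of
\cite[Section~3]{CMS15}. There, all side conditions of a derivation are
evaluated in the same ABox; here they are collected in $g$.

A \emph{filter} $f$ is a set of tuples $\tup{A,F^+,F^-,A'}$ of ABoxes over $V$,
with $A$ consistent and
\[
  A'\subseteq U, \qquad\text{where } U=(A\setminus F^-)\cup F^+ .
\]
The transition system $\Upsilon^f_\G$ consists of the states reachable from
$\tup{A_0,\emptyset,\delta_0}$, where
$\tup{A,m,\delta}\Rightarrow\tup{A',m',\delta'}$ iff there are
\begin{itemize}
\item[(T1)] a move $\delta\mv{g,a}\delta'$ such that $g$ holds in $A$, say with
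  $a=\gpick{Q}{\alpha}$, and
\item[(T2)] an update $\tup{F^+,F^-,m'}$ of $\tup{A,m}$ by $(Q,\alpha)$, such
  that
\item[(T3)] $\tup{A,F^+,F^-,A'}\in f$ and $A'$ is consistent.
\end{itemize}

\noindent\textbf{Standard and Inconsistency-Aware Semantics.}
The filter $f_S$ requires that $A'=U$. The filters $f_B$, $f_C$, and $f_E$
require that $A'$ be a b-repair of $U$, the c-repair of $U$, and a bold
evolution of $A$ by $F^+$ and $F^-$, respectively. A GKAB is an \emph{S-GKAB}
under $f_S$, and an \emph{I-GKAB} under any of the other three.

Every S-KAB is an S-GKAB up to isomorphism. Indeed, write its rules as
invocations $a_1,\dots,a_n$, and take the program
$\varepsilon;\gwhile{\true}{(a_1|\cdots|a_n)}$, or $\varepsilon$ if $n=0$.
This program has one move for each $a_i$. The condition of that move always
holds, and its target is the program itself.

\medskip\noindent\textbf{Finiteness.}
Let $\Res(\delta)$ be the set of programs reachable from $\delta$ by one or
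more moves.

\begin{lemma}\label{lem:finite}
$\Res(\delta)$ has at most as many elements as $\delta$ has occurrences of
invocations. These programs and their moves can be listed in polynomial time.
\end{lemma}
\begin{proof}
We have $\Res(\varepsilon)=\emptyset$ and $\Res(a)=\{\varepsilon\}$. Moreover,
with $w=\gwhile{\varphi}{\delta_1}$,
\begin{align*}
  \Res(\delta_1|\delta_2),\ \Res(\gif{\varphi}{\delta_1}{\delta_2})
    &\subseteq\Res(\delta_1)\cup\Res(\delta_2),\\
  \Res(\delta_1;\delta_2)
    &\subseteq\{\gamma;\delta_2\mid\gamma\in\Res(\delta_1)\}\cup\Res(\delta_2),\\
  \Res(w)&\subseteq\{\gamma;w\mid\gamma\in\Res(\delta_1)\},
\end{align*}
because each set on the right contains the one-move successors of the program
on the left and is closed under moves. For instance, a move of $\gamma;w$
comes from a move of $\gamma$ or of $w$, and in both cases it ends in some
$\gamma';w$ with $\gamma'\in\Res(\delta_1)$. The count follows by induction.

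Each level of nesting appends at most one subprogram of $\delta$, so these
programs have size $O(|\delta|^2)$. Any program has at most one move per
occurrence of an invocation, with a condition of linear size. This gives the
time bound.
\end{proof}

\section{First-Order Definition of Inconsistency Management}\label{sec:filters}

We now show that the result of a repair can be recognized by a query. For each
$N\in V$, take fresh names $N^1,\dots,N^4$ of the same arity. For a set $X$ of
atoms over $V$, let $X^i$ be its copy with each $N$ replaced by $N^i$, and put
\[
  \db(A,F^+,F^-,A')=A^1\cup(F^+)^2\cup(F^-)^3\cup(A')^4 .
\]

\begin{definition}
A domain independent FO sentence $\varphi_f$, built from the names $N^i$,
equality, and variables, \emph{defines} the filter $f$ if, for all ABoxes
$A,F^+,F^-,A'$ over $V$ with $A$ consistent, $\tup{A,F^+,F^-,A'}\in f$ iff
$\varphi_f$ is true in the database $\db(A,F^+,F^-,A')$.
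\end{definition}

\begin{theorem}\label{thm:filters}
Each of $f_S$, $f_B$, $f_C$, and $f_E$ is defined by a sentence computable from
$T$ and $V$ in polynomial time.
\end{theorem}
\begin{proof}
For facts $u$ and $u'$, possibly equal, write $u\sim u'$ if $\{u,u'\}$ is
consistent. We claim that the four filters are described by
\begin{align}
  &A'=U, \tag{S}\\
  &A'=\{u\in U\mid u\sim u,\text{ and }u\sim u'\text{ for all }u'\in A'\},
    \tag{B}\\
  &A'=\{u\in U\mid u\sim u,\text{ and }u\sim u'\text{ for all }u'\in U
    \text{ with }u'\sim u'\}, \tag{C}\\
  &\text{(B) holds and }F^+\subseteq A'. \tag{E}
\end{align}
Condition (S) is the definition of $f_S$.

In (B), by Fact~\ref{fact:pairs}, the inclusion $\subseteq$ says that $A'$ is a
consistent subset of $U$. Given this, the right side consists of those
$u\in U$ for which $A'\cup\{u\}$ is consistent, so $\supseteq$ says that $A'$
is maximal.

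In (C), a fact on the right side can be added consistently to any b-repair,
again by Fact~\ref{fact:pairs}, and so it lies in all of them. Any other
$u\in U$ is inconsistent by itself or together with some consistent
$\{u'\}\subseteq U$. Extending $\emptyset$ or $\{u'\}$, respectively, gives a
b-repair that omits $u$.

For (E), note that the facts of $U$ outside a bold evolution $F^+\cup A''$ lie
in $(A\setminus F^-)\setminus A''$. None of them can be added consistently, so
the evolution is a b-repair of $U$. Conversely, a b-repair $A'\supseteq F^+$ of
$U$ equals $F^+\cup A''$ for $A''=A'\cap(A\setminus F^-)$. Enlarging $A''$
within $A\setminus F^-$ would enlarge $A'$ within $U$, so $A''$ is maximal.

It remains to write these conditions in FO. Membership of $N(\vec x)$ in
$F^+$, $A'$, and $U$ is expressed by $N^2(\vec x)$, $N^4(\vec x)$, and
$(N^1(\vec x)\land\neg N^3(\vec x))\lor N^2(\vec x)$. Split each equation into
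two inclusions. Then every quantifier is universal and ranges over the facts in
one of these three sets. It becomes a conjunction, over $N\in V$, of
quantifiers $\forall\vec x$ restricted by the membership formula, which ensures
domain independence. Finally, $T$ mentions no individuals, so whether
$N(\vec x)\sim M(\vec y)$ depends only on $N$, $M$, and the equalities among
the at most four arguments. Thus it is a disjunction of at most $15$ patterns
of equalities and inequalities, found by one consistency test per pattern.
\end{proof}

\begin{remark}
The b-repair program of \cite[Section~4.1]{CMS15} deletes facts involved in a
violation until no violation is left, and its result need not be maximal. Let
$T=\{N_1\sqsubseteq\neg N_2,\ N_2\sqsubseteq\neg N_3\}$ and
$U=\{N_1(d),N_2(d),N_3(d)\}$. The program may delete $N_1(d)$ and then
$N_2(d)$. It stops at $\{N_3(d)\}$, although $\{N_1(d),N_3(d)\}$ is consistent.
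Condition (B) tests maximality explicitly.
\end{remark}

\section{From Golog-KABs Directly to Standard KABs}\label{sec:reduction}

From here on, all we need to know about a filter is a sentence that defines it.

\begin{theorem}\label{thm:reduction}
Given a GKAB $\G$, a sentence $\varphi_f$ defining a filter $f$, and a closed
\mula\ formula $\Phi$, one can compute in polynomial time an S-KAB $\K$ and a
closed \mula\ formula $\Phi'$ such that
\[
  \Upsilon^f_\G\models\Phi \quad\text{iff}\quad \Upsilon_\K\models\Phi'.
\]
The S-KAB $\K$ does not depend on $\Phi$, and it is run-bounded if
$\Upsilon^f_\G$ is.
\end{theorem}

We construct $\K$, and then compare the transitions, the properties, and the
runs of the two systems.

\subsection{The Translation}

The S-KAB keeps the TBox $T$ and stores auxiliary facts under fresh names,
about which $T$ says nothing. We first make sure that the given queries cannot
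notice these facts. Let $\Live(x)$ be $[q(x)]$ for the UCQ $q$ saying that $x$
is an argument of some name in $V$. For a consistent $A$ over $V$, $\Live(d)$
holds iff $d\in\adom(A)$, since any other individual can be interpreted as a
new isolated element of a model. In $\G$ and $\Phi$, replace each
$\exists x.\Psi$ outside brackets by $\exists x.(\Live(x)\land\Psi)$. Also
conjoin $\Live(x)$ to the query of each effect, for each of its free variables
$x$ other than the parameters. This changes neither $\Upsilon^f_\G$ nor the
truth of $\Phi$ in it, so we assume it has been done and call the resulting
formulas \emph{guarded}.

\begin{lemma}\label{lem:fresh}
Let $A$ be an ABox over $V$ and $D$ an ABox over fresh names. Then $A\cup D$ is
consistent iff $A$ is. In that case:
\begin{itemize}
\item[(a)] Every ground instance of a guarded ECQ over $V$ holds in $A\cup D$
  iff it holds in $A$. For any parameter values, the effect queries of $\G$
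  have the same answers in both.
\item[(b)] A fact with a fresh name holds in $A\cup D$ iff it belongs to $D$,
  and $[d=d']$ holds iff $d=d'$.
\end{itemize}
\end{lemma}
\begin{proof}
The models of $\tup{T,A\cup D}$ are the models of $\tup{T,A}$, expanded by any
interpretation of the fresh names that satisfies $D$. This gives the claim on
consistency and, by the unique name assumption, (b). It also shows that the
same UCQs over $V$ are entailed. Guarded variables therefore range over
$\adom(A)$ in both ABoxes, and (a) follows.
\end{proof}

By (b), we may use $\varphi_f$ as an ECQ, and it reads the facts with names
$N^i$ as a database.

Let $P=\{\delta_0\}\cup\Res(\delta_0)$, which is finite by
Lemma~\ref{lem:finite}. Choose $c\notin\Delta_0$, and let $\Delta_0\cup\{c\}$
be the distinguished individuals of $\K$. Let $\Busy$ and $\At_\delta$, for
$\delta\in P$, be facts formed by applying distinct fresh concept names to $c$.
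We represent a state $s=\tup{A,m,\delta}$ of $\Upsilon^f_\G$ by
\[
  \hat s=\tup{A\cup A^1\cup\{\At_\delta\},\ m}.
\]
The copy $A^1$ lets us read the explicit facts of $A$, as opposed to the
entailed ones. The initial ABox of $\K$ is
$A_0\cup A_0^1\cup\{\At_{\delta_0}\}$. There are three kinds of rules, and each
rule has an action of its own.

\begin{description}
\item[Record.] For each move $\delta\mv{g,a}\delta'$ with $\delta\in P$ and
  $a=\gpick{Q(\vec p)}{\alpha(\vec p)}$, there is a rule with condition
  $\neg\Busy\land\At_\delta\land g\land Q(\vec p)$ and effects
  \begin{align*}
    Q'&\eff\add (E^+)^2\cup(E^-)^3
      &&\text{for each }(Q'\eff\add E^+,\del E^-)\text{ in }\alpha,\\
    \true&\eff\add\{\Busy,\At_{\delta'}\},\ \del\{\At_\delta\}.
  \end{align*}
\item[Guess.] For each $N\in V$, there is a rule with condition
  $\Busy\land(N^1(\vec p)\lor N^2(\vec p))$ and effect
  \[
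    \true\eff\add\{N^4(\vec p)\}.
  \]
\item[Commit.] There is one rule with condition $\Busy\land\varphi_f$ and
  effects
  \begin{align*}
    N^i(\vec x)&\eff\del\{N(\vec x),N^i(\vec x)\}
      &&\text{for }N\in V\text{ and }1\le i\le4,\\
    N^4(\vec x)&\eff\add\{N(\vec x),N^1(\vec x)\} &&\text{for }N\in V,\\
    \true&\eff\del\{\Busy\}.
  \end{align*}
\end{description}

\subsection{Simulating Transitions}

Call a state of $\Upsilon_\K$ \emph{stable} if its ABox does not contain
$\Busy$. A \emph{round} is a finite path of positive length whose two ends are
stable and whose inner states are not.

\begin{lemma}\label{lem:round}
For every state $s$ of $\Upsilon^f_\G$, the rounds from $\hat s$ end exactly in
the states $\hat r$ with $s\Rightarrow r$.
\end{lemma}
\begin{proof}
Let $s=\tup{A,m,\delta}$. Only Record rules apply in $\hat s$. By
Lemma~\ref{lem:fresh}, they evaluate $g$, $Q$, and the effect queries as in
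$A$. They issue the same service calls as $\alpha$, because the sets $E^-$
contain none. Hence the transitions from $\hat s$ correspond exactly to the
choices (T1) and (T2), and such a choice leads to $s_\emptyset$, where
\[
  s_X=\tup{A\cup\db(A,F^+,F^-,X)\cup\{\Busy,\At_{\delta'}\},\ m'}.
\]
The ABox of each $s_X$ is consistent, because $A$ is.

Only Guess and Commit apply in $s_X$. Guess leads to the states
$s_{X\cup\{u\}}$ with $u\in A\cup F^+$. So guessing reaches exactly the $s_X$
with $X\subseteq A\cup F^+$, and these $X$ include every result that $f$
allows. The condition of Commit holds in $s_X$ iff $\tup{A,F^+,F^-,X}\in f$.
Its action deletes every fact except $\At_{\delta'}$ and adds $X\cup X^1$. The
outcome represents $\tup{X,m',\delta'}$, and it is accepted iff $X$ is
consistent. These two requirements are (T3) for $A'=X$.
\end{proof}

Every path from the initial state to a stable state splits into rounds. Hence
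the injective map $s\mapsto\hat s$ is a bijection from the states of
$\Upsilon^f_\G$ onto the stable states of $\Upsilon_\K$, and it preserves the
initial state. We identify $s$ with $\hat s$. The state set $\Sigma$ of
$\Upsilon=\Upsilon^f_\G$ is then a subset of the state set $\Sigma'$ of
$\Upsilon'=\Upsilon_\K$.

\subsection{Translating Properties}

Let $t$ leave ECQs and predicate variables unchanged and commute with $\neg$,
$\land$, $\exists$, and $\mu$. With $Y$ fresh, put
\[
  t(\dia\Psi)=\dia\,\mu Y.\big((\neg\Busy\land t(\Psi))\lor
  (\Busy\land\dia Y)\big).
\]
This preserves the parity of negations above each predicate variable. At a
stable state, $t(\dia\Psi)$ says that some round ends in a state satisfying
$t(\Psi)$. A path that guesses wrongly, or goes on guessing forever, completes
no round. It thus affects neither this formula nor its negation, which is why
we need no termination argument and no separate clause for the box.

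\begin{lemma}\label{lem:formula}
For every guarded formula $\Psi$ and all valuations $v$ and $W$ over
$\Upsilon'$,
\[
  (t(\Psi))^{\Upsilon'}_{v,W}\cap\Sigma=(\Psi)^{\Upsilon}_{v,W\cap\Sigma},
\]
where $W\cap\Sigma$ maps each $Z$ to $W(Z)\cap\Sigma$.
\end{lemma}
\begin{proof}
We use induction on $\Psi$. ECQs are covered by Lemma~\ref{lem:fresh}(a), and
the cases of $Z$, $\neg$, and $\land$ are immediate. For
$\exists x.(\Live(x)\land\Psi_1)$, the possible witnesses at $\tup{A,m,\delta}$
are the elements of $\adom(A)$ in both systems. For $\dia\Psi_1$, apply
Lemma~\ref{lem:round} and the induction hypothesis at the end of the round.

For $\mu Z.\Psi_1$, let $H$ and $H'$ be the monotone operators that $\Psi_1$
and $t(\Psi_1)$ induce on subsets of $\Sigma$ and $\Sigma'$. Let $L$ and $L'$
be their least fixpoints. The induction hypothesis gives
\[
  H'(S)\cap\Sigma=H(S\cap\Sigma)\qquad\text{for all }S\subseteq\Sigma'.
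\]
Taking $S=L'$ shows that $L'\cap\Sigma$ is a fixpoint of $H$, so
$L\subseteq L'\cap\Sigma$. Taking $S=L\cup(\Sigma'\setminus\Sigma)$ shows that
$H'(S)\subseteq S$. Hence $L'\subseteq S$, that is, $L'\cap\Sigma\subseteq L$.
\end{proof}

\subsection{Putting It All Together}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Take $\Phi'=t(\Phi)$ and apply Lemma~\ref{lem:formula} at the initial state.
The construction takes polynomial time by Lemma~\ref{lem:finite}, and because
$t$ duplicates no subformula.

Suppose that each run of $\Upsilon^f_\G$ contains at most $b$ individuals,
where $b\geq1$, and consider a run of $\Upsilon_\K$. Every individual in it
belongs to $\Delta_0\cup\{c\}$ or is the result of a service call. Some results
may be discarded by the filter, so we count calls. By Lemma~\ref{lem:round},
the stable states of the run form a run of $\Upsilon^f_\G$. Calls are issued
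only by Record, from a stable state $\tup{A,m,\delta}$, with arguments in
$\adom(A)\cup\Delta_0$. Hence all arguments come from one set of at most
$b+|\Delta_0|$ individuals. Each call has a single result along the run. If $k$
bounds the arity of the services, the run therefore contains at most
\[
  |\Delta_0|+1+|\mathcal F|\,(b+|\Delta_0|)^k
\]
individuals.
\end{proof}

The main theorem of \cite{CMS15} and its consequence now follow.

\begin{theorem}\label{thm:main}
Verification of \mula\ properties over I-GKABs, and over S-GKABs, reduces in
polynomial time to verification over S-KABs. The reduction preserves
run-boundedness.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:reduction} to the sentences of
Theorem~\ref{thm:filters}.
\end{proof}

\begin{theorem}\label{thm:decidable}
For a run-bounded I-GKAB and a closed \mula\ formula, verification is decidable
and reduces to finite-state model checking of the propositional
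$\mu$-calculus.
\end{theorem}
\begin{proof}
Combine Theorem~\ref{thm:main} with Fact~\ref{fact:skab}.
\end{proof}

These two statements contain Theorems~3, 4, and~5 of \cite{CMS15}. Its
Theorems~1 and~2 reduce S-KABs and I-GKABs to S-GKABs. They follow as well,
because every S-KAB is an S-GKAB up to isomorphism (Section~\ref{sec:gkab}).

\section{Conclusion}

A standard KAB can simulate an inconsistency-aware GKAB without running a
repair algorithm. It guesses the next ABox and commits only if an FO test
succeeds, while the translated property ignores all attempts that never commit.
The three repair semantics differ only in that test. To treat another filter,
it is enough to supply a domain independent FO sentence that defines it.

\end{document}
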